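\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\num}{\mathcal{D}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newenvironment{pf}[1]{\par\smallskip\noindent\emph{Proof (#1):} }{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Space-Time-Frequency Degrees of Freedom at Exponential Accuracy: A Two-Thirds Law for Positively Curved Convex Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the scalar or electromagnetic waves with frequencies in $\lambda[F-W,F+W]$ that can be resolved to accuracy $e^{-\gamma\lambda}$ in a convex region during a time $T$. For fixed $\gamma>0$ and $\lambda\to\infty$, the count per polarization is $(\Phi(\gamma)+o(1))\lambda^3$, and we identify $\Phi$. If the boundary is $C^3$ and positively curved, then $\Phi(\gamma)=\Phi(0)+C_\Omega\gamma^{2/3}+o(\gamma^{2/3})$ as $\gamma\to0$. Both coefficients are explicit, and $C_\Omega$ is proportional to the integral of the two-thirds power of the normal curvature. No convex region has an excess of larger order, while for polyhedra the excess is $O(\gamma\log^2(1/\gamma))$.
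\end{abstract}

\section{Introduction}

A receiver of finite size, listening for a finite time, can distinguish only finitely many waves. Hanlen and Abhayapala~\cite{HA} estimated this number for a sphere by cutting off a series where its terms begin to decay exponentially. Their formula is approximate, has no matching lower bound, and does not involve the accuracy. We ask for the exact exchange between dimension and accuracy.

\begin{quote}
\emph{How many signals are necessary and sufficient to describe a broadband field with exponentially small error, and how does the shape of the region set the price of accuracy?}
\end{quote}

Bashar, Salehin and Abhayapala~\cite{BSA} added a noise threshold and the transit time of the sphere to the estimate of~\cite{HA}. Franceschetti~\cite{Fr} found first-order counts at fixed accuracy for fields on rotationally symmetric cut-set surfaces. At one frequency, Gustafsson~\cite{Gu} related the leading count to shadow area. Also at one frequency, the number of extra harmonics needed for a circle or sphere is known to scale as the two-thirds power of the number of digits; this is the ``excess bandwidth'' rule~\cite{BF,Chew}. For bandlimited functions not subject to a wave equation, the excess is instead linear in the number of digits, up to logarithms~\cite{LW,KRD,KL}.

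We determine the high-frequency count for every convex region and every exponential accuracy, and from it derive a two-thirds law with its exact constant. All results are asymptotic: the frequency scale tends to infinity first, with the geometry and the fractional bandwidth fixed.

The counting step rests on the volume theorem of Berman and Boucksom~\cite{BB} and on truncation of norms as in Chen and Maclean~\cite{CM}. Related pluripotential formulas describe widths of holomorphic functions~\cite{BN} and small eigenvalues of Toeplitz operators on projective manifolds~\cite{Fi}. Passing to the complex light cone is the idea of Ehrenpreis's fundamental principle~\cite{Eh}.

Section~\ref{S:dim} states the results, of which Theorem~\ref{T:main} is the main one. Section~\ref{S:sphere} compares them with earlier formulas for the sphere, Section~\ref{S:info} applies them to mutual information, and Section~\ref{S:end} concludes. The appendices contain the operator background and the proofs.

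\section{Dimensionality}\label{S:dim}

We use units with $c=1$. A \emph{convex body} is a compact convex set with interior points; $h_B$ is the support function of $B$, and $|\cdot|$ denotes volume or area as appropriate.

Fields are observed on a convex body $K\subset\R^4$ of points $\zz=(\rr,t)$. Wave vectors lie in $\lambda S$, where $\lambda$ is a large scale factor. We assume that $S\subset\R^3$ is nonempty and compact, that its boundary has measure zero, and that each of its points is the end of a segment otherwise interior to $S$. The main case is
\begin{equation}\label{E:cyl}
K=\Omega\times[0,T],\quad S=\Big\{F-W\le \tfrac{|\kk|}{2\pi}\le F+W\Big\},
\end{equation}
with $\Omega\subset\R^3$ a convex body, $T>0$ and $0<W\le F$.

The source-free fields are
\begin{equation}\label{E:field}
A_\lambda a(\rr,t)=\Big(\frac{\lambda}{2\pi}\Big)^{3/2}\!\int_S a(\kk)e^{-i\lambda(\kk\cdot\rr+|\kk|t)}d\kk .
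\end{equation}
At each instant their energy in all of space is $\|a\|_2^2$. For scalar waves put $\nu=1$. For electromagnetic waves, \eqref{E:field} is the electric field, $a(\kk)\in\C^3$ satisfies $\kk\cdot a(\kk)=0$, and we put $\nu=2$.

\begin{problem}
Find the least dimension $\num_\lambda(\epsilon)$ of a subspace of $L^2(K)$ that approximates every field of unit energy to within $\epsilon$.
\end{problem}

Equivalently, $\num_\lambda(\epsilon)$ counts the singular values above $\epsilon$ of $A_\lambda$, regarded as a map into $L^2(K)$.

Consider the complex light cone and the band inside it,
\begin{align*}
V&=\{\zeta=(\kk,\tau)\in\C^4:\kk\cdot\kk=\tau^2\},\\
\Sigma&=\{(\kk,|\kk|):\kk\in S\}.
\end{align*}
Dot products are bilinear. Blowing up the vertex turns $V$ into a complex threefold $X$, and we identify subsets of $V$ with their preimages in $X$. For a locally bounded plurisubharmonic (psh) function $v$, let $\mu_v=(dd^cv)^3/6$, where $dd^c=(i/\pi)\partial\bar\partial$.

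\begin{definition}
Put $H(\zeta)=h_K(\im\zeta)$. For $\gamma\ge0$, a \emph{competitor} is a psh function on $X$ that is at most $H$ everywhere and at most $-\gamma$ on $\Sigma$. Let $u_\gamma$ be the largest competitor, and set
\[
\Phi(\gamma)=\mu_{u_\gamma}(\Sigma).
\]
\end{definition}

\begin{theorem}[Truncation point]\label{T:count}
Let $K$ and $S$ be as above. If $\lambda\to\infty$, $\epsilon_\lambda\to0$ and $\lambda^{-1}\log(1/\epsilon_\lambda)\to\gamma\in[0,\infty)$, then
\begin{equation}\label{E:count}
\num_\lambda(\epsilon_\lambda)=\big(\nu\Phi(\gamma)+o(1)\big)\lambda^3 .
\end{equation}
The function $\Phi$ is continuous and strictly increasing. With $P_\kk=\{\rr+t\kk/|\kk|:(\rr,t)\in K\}$,
\begin{align}
\Phi(0)&=(2\pi)^{-3}\int_S|P_\kk|\,d\kk,\label{E:zero}\\
\Phi(\gamma)&\sim\tfrac13(\gamma/\log\gamma)^3\qquad(\gamma\to\infty).\label{E:large}
\end{align}
\end{theorem}

\begin{theorem}[3D dimensionality]\label{T:main}
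In the case \eqref{E:cyl},
\begin{equation}\label{E:lead}
\Phi(0)=2\pi W\Big(F^2+\frac{W^2}{3}\Big)\big(4|\Omega|+T|\partial\Omega|\big).
\end{equation}

(a) Suppose $\partial\Omega$ is $C^3$ with positive principal curvatures. Let $\kappa(\rr,\phi)$ be its normal curvature at $\rr$ in the tangent direction of angle $\phi$. As $\gamma\to0$,
\begin{equation}\label{E:law}
\Phi(\gamma)=\Phi(0)+C_\Omega\gamma^{2/3}+o(\gamma^{2/3}),
\end{equation}
where
\begin{multline}\label{E:const}
C_\Omega=\frac{3T}{14}\Big(\frac{3}{2\pi}\Big)^{2/3}\big[(F+W)^{7/3}-(F-W)^{7/3}\big]\\
\times\int_{\partial\Omega}\int_0^{2\pi}\kappa(\rr,\phi)^{2/3}\,d\phi\,dA(\rr).
\end{multline}

(b) If $\Omega$ is a polyhedron, then $\Phi(\gamma)-\Phi(0)=O(\gamma\log^2(1/\gamma))$ as $\gamma\to0$.

(c) Let $\Omega$ be any convex body and $\gamma,a,m>0$. Let $\Omega_a$ be the closed $a$-neighbourhood of $\Omega$, $W_1=W\cosh(\gamma/m)$ and $b=\gamma/(2\pi a)$. Then
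\begin{multline}\label{E:upper}
\Phi(\gamma)\le2\pi W_1\Big(F^2+\frac{W_1^2}{3}\Big)\big(4|\Omega_a|+T|\partial\Omega_a|\big)\\
+\pi|\partial\Omega_a|\Big[2W_1Tb^2+m\Big(F^2+\frac{W^2}{2}+b^2\Big)\Big].
\end{multline}
Taking $a=m=\gamma^{2/3}$ gives $\Phi(\gamma)-\Phi(0)=O(\gamma^{2/3})$ as $\gamma\to0$.
\end{theorem}

\subsection{Asymptotic Results}

The number $\nu\Phi(0)\lambda^3$ is a sharp threshold. With $\lfloor\nu x\lambda^3\rfloor$ signals and $x<\Phi(0)$, the error cannot tend to zero. For $x>\Phi(0)$, the least possible error is
\[
\exp\big(-\lambda\Phi^{-1}(x)+o(\lambda)\big).
\]
In case (a), $\Phi^{-1}(x)\sim((x-\Phi(0))/C_\Omega)^{3/2}$ as $x\downarrow\Phi(0)$. Thus a small surplus of signals buys much less accuracy in a curved region than in a polyhedron. At the other extreme, \eqref{E:large} depends on neither the region nor the band.

\section{Comparison for the Sphere}\label{S:sphere}

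For a ball of radius $R$, \eqref{E:lead} becomes
\[
\Phi(0)=4\pi^2\cdot2W\Big(T+\frac{4R}{3}\Big)R^2\Big(F^2+\frac{W^2}{3}\Big).
\]
The observation time is lengthened by the mean chord $4R/3$, where~\cite{BSA} uses the diameter. The coefficient of $\lambda^3$ in the main theorem of~\cite{HA} is $(e\pi)^3\,2WTR^2(F^2+W^2/3)$. Its ratio to $\Phi(0)$ is
\[
\frac{e^3\pi}{4}\cdot\frac{T}{T+4R/3}.
\]
For long observations that formula exceeds the scalar threshold by a factor near $15.8$. For $T<0.09R$ it falls below the threshold.

The double integral in \eqref{E:const} equals $8\pi^2R^{4/3}$. Hence
\[
C_\Omega\gamma^{2/3}=T\int_{F-W}^{F+W}(3\gamma)^{2/3}(2\pi fR)^{4/3}df .
\]
This is what one obtains by raising the harmonic degree from $kR$ to $kR+\frac12(3\gamma)^{2/3}(kR)^{1/3}$ at each $k=2\pi f$, as the excess bandwidth rule~\cite{Chew} prescribes. Theorem~\ref{T:main} shows that, in our limit, no other choice of signals has a smaller second term.

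\section{Example: Mutual Information}\label{S:info}

Suppose the field is observed on $K$ in unit white complex Gaussian noise, with mean input energy at most $\rho=e^{2\gamma\lambda}$, $\gamma>0$. The largest mutual information, in nats, is
\begin{equation}\label{E:info}
\mathcal I=\Big(2\nu\int_0^\gamma\Phi(t)\,dt+o(1)\Big)\lambda^4 .
\end{equation}
Indeed, if $s_j$ are the singular values of $A_\lambda$, then $\mathcal I$ is at most
\[
\sum_j\log(1+\rho s_j^2)=2\lambda\int_\R\frac{\num_\lambda(e^{-t\lambda})}{1+e^{2\lambda(t-\gamma)}}\,dt .
\]
The $s_j$ are uniformly bounded, so \eqref{E:count}, the bound \eqref{E:crude} below and dominated convergence give the right side of \eqref{E:info}. The range $t>\gamma$ contributes $O(\lambda^3)$. Sharing the energy equally among the strongest $\num_\lambda(e^{-\gamma\lambda})$ modes therefore attains this bound to within $O(\lambda^3\log\lambda)$.

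\section{Conclusion}\label{S:end}

At high frequency, the threshold number of signals in a convex region is set by its volume and surface area. For a smooth, positively curved region, the first cost of exponential accuracy is set by the integral of $\kappa^{2/3}$. We have not obtained a rate of convergence in \eqref{E:count}, so \eqref{E:law} is a statement about the iterated limit $\lambda\to\infty$, then $\gamma\to0$.

\appendices

\section{Operator Material}

Translating $K$ leaves $\num_\lambda$ unchanged. It adds to $H$ and $u_\gamma$ a pluriharmonic function vanishing at real points, so it also leaves $\Phi$ unchanged. Unless stated otherwise, $0$ is interior to $K$, and so $H\ge0$. Near a point of $\Sigma\setminus\{0\}$ we use $\kk$ as a holomorphic coordinate. The letter $C$ denotes varying constants.

We use the following facts from Bedford--Taylor theory~\cite{BT82,BT87}. Mixed products $dd^cv_1\wedge dd^cv_2\wedge dd^cv_3$ of locally bounded psh functions are positive measures. They put no mass on pluripolar sets and are local in the plurifine topology. They converge weakly under locally uniform, decreasing, or almost everywhere increasing limits. Upper regularization changes a locally bounded supremum of psh functions only on a pluripolar set. Pluripolar sets have measure zero in $X$ and in $\Sigma$.

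\begin{lemma}[Comparison]\label{L:comp}
Let all functions be locally bounded and psh on an open set $O\subset X$, and let $E\subset Z\subset O$ be compact.

(i) If $u_j\le v_j$ with equality on $E$, for $j=1,2,3$, then the mixed product of the $u_j$ has no more mass on $E$ than that of the $v_j$.

(ii) If $w=u$ on $E$ and $w\ge u$ off $Z$, then $\mu_u(E)\le\mu_w(Z)$.

(iii) Let $v$ vanish at the real points near a real $\kk_0\neq0$, and let $B\subset\R^3$ be a convex body. If $v\le h_B(\im\kk)+o(|\im\kk|)$ as $\kk\to\kk_0$, then for every $\delta>0$ we have $\mu_v\le(1+\delta)(2\pi)^{-3}|B|\,d\kk$ on a real neighbourhood of $\kk_0$. The same holds with both inequalities reversed and $1-\delta$ in place of $1+\delta$.
\end{lemma}

\begin{pf}{Lemma~\ref{L:comp}}
(i) The functions $\max(u_j+\delta,v_j)$ equal $u_j+\delta$ on a plurifine neighbourhood of $E$, and tend uniformly to $v_j$ as $\delta\to0$. Mass on a compact set is upper semicontinuous under weak convergence.

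(ii) By (i), $\mu_u(E)\le\mu_{\max(u,w)}(Z)$. By Stokes' theorem the latter equals $\mu_w(Z)$.

(iii) This device comes from~\cite{BT86}. For smooth convex $h$, the measure of $h(\im\kk)$ has density $(2\pi)^{-3}\det\nabla^2h$. The real Monge--Amp\`ere measure of $h_B$ is $|B|\delta_0$, so
\begin{equation}\label{E:flat}
\mu_{h_B(\im\kk)}=(2\pi)^{-3}|B|\,d\kk,\quad\text{carried by }\R^3 .
\end{equation}
Subtract a linear function of $\im\kk$ to make $0$ interior to $B$. Then use (i) to compare $v$ with multiples of $h_B(\im\kk)$ close to $1$.
\end{pf}

By Lebesgue differentiation, the pointwise bounds in (iii) may be integrated over $\kk_0$.

Fix $Q>0$ and $M$ with $\Sigma\subset\{|\zeta|<M\}$, and put $V_M=V\cap\{|\zeta|\le M\}$. Let $\mathcal L_Q$ be the class of psh functions on $X$ bounded above by $Q\log^+|\zeta|+O(1)$. Let $\mathcal P_\lambda$ be the polynomials of degree at most $Q\lambda$, restricted to $V$. The homogeneous part of degree $j$ has dimension $(j+1)^2$, so $\dim\mathcal P_\lambda=O(\lambda^3)$. With $\sigma$ the Euclidean volume on $V$, define
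\[
\|p\|_M^2=\int_{V_M}|p|^2e^{-2\lambda H}d\sigma,\quad
\|p\|_S^2=\int_S|p(\kk,|\kk|)|^2d\kk .
\]
Let $G$ be the regularized supremum of those $v\in\mathcal L_1$ with $v\le0$ on $\Sigma$. Since $\Sigma$ is not pluripolar, $0\le G=\log^+|\zeta|+O(1)$. The measure $\mu_G$ is carried by $\Sigma$ and has mass $(\deg V)/6=1/3$ \cite[Sec.~1]{BB}.

\begin{lemma}[Norms]\label{L:norm}
Let $E$ be $\Sigma$ or $V_M$, with the corresponding norm $\|\cdot\|$.

(i) A psh function near $E$ that is at most $H$ almost everywhere on $E$ is at most $H$ on all of $E$.

(ii) Uniformly for $p\in\mathcal P_\lambda$, the quantities $\|p\|$, $\|k_3p\|$ and $\sup_E|p|e^{-\lambda H}$ agree up to factors $e^{o(\lambda)}$.
\end{lemma}

\begin{pf}{Lemma~\ref{L:norm}}
(i) At interior points of $V_M$ use the sub-mean inequality. A subharmonic function that is nonpositive almost everywhere on an open real interval is nonpositive throughout it, by the Poisson bound in the two half-discs and the sub-mean inequality. Applying this in each coordinate handles the nonzero interior points of $S$. Every remaining point is the end of a segment of points already handled, and a segment is not thin at its end. At the vertex we also use that psh functions are constant on the exceptional divisor, which is compact and connected.

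(ii) We follow the usual Bernstein--Markov argument; compare~\cite{BBW}. It suffices to bound the supremum by $e^{o(\lambda)}\|k_3p\|$. If this fails, there are $\delta>0$, $\lambda_j\ge j$ and $p_j$ with supremum $1$ and $\|k_3p_j\|\le e^{-2\delta\lambda_j}$. The functions $v_j=\lambda_j^{-1}\log|p_j|$ are at most $QG$. By Borel--Cantelli, $\limsup v_j\le H-\delta$ almost everywhere on $E$. By (i), the decreasing limit of the regularizations $(\sup_{l\ge j}v_l)^*$ is at most $H-\delta$ on $E$. Dini's argument gives $\max_E(v_j-H)<0$ for large $j$, a contradiction.
\end{pf}

By (i), the regularized supremum of all competitors is a competitor, so $u_\gamma$ exists. Likewise $G=0$ on $\Sigma$. Directly from the definition, $u_0=H$, $u_\gamma=-\gamma$ on $\Sigma$, and
\begin{equation}\label{E:lip}
0\le u_\gamma-u_{\gamma'}\le\gamma'-\gamma\qquad(\gamma\le\gamma').
\end{equation}

We need two further published theorems.

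\emph{Volume of balls} \cite[Thm.~A]{BB}. For continuous $\varphi$ on $V_M$, let $\mathcal B_\lambda(\varphi)=\{p\in\mathcal P_\lambda:|p|\le e^{\lambda\varphi}\text{ on }V_M\}$. Let $\tilde\varphi$ be the regularized supremum of those $v\in\mathcal L_Q$ with $v\le\varphi$ on $V_M$. Then
\begin{equation}\label{E:BB}
\frac1{2\lambda^4}\log\frac{\operatorname{vol}\mathcal B_\lambda(\varphi_1)}{\operatorname{vol}\mathcal B_\lambda(\varphi_2)}\to\mathcal E(\tilde\varphi_1,\tilde\varphi_2),
\end{equation}
where $\mathcal E(u,v)=\frac1{24}\sum_{j=0}^3\int(u-v)(dd^cu)^j\wedge(dd^cv)^{3-j}$. Concavity of this energy gives
\begin{equation}\label{E:conc}
\int(u-v)\,d\mu_u\le\mathcal E(u,v)\le\int(u-v)\,d\mu_v .
\end{equation}
The cited theorem holds for any big line bundle on a compact complex manifold. We apply it to the pull-back of $\mathcal O(1)$ to the projective closure of $V$ blown up at the vertex, with weights $\varphi_j/Q$. The closure is a normal hypersurface, so the sections of the power $\lfloor Q\lambda\rfloor$ are exactly $\mathcal P_\lambda$.

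\emph{Extension} \cite{OT}. Let $q=\kk\cdot\kk-\tau^2$ and let $\varphi$ be psh on the ball $\{|\zeta|<M\}$ in $\C^4$. Each polynomial $p$ on $V$ has a holomorphic extension $f$ to the ball with
\begin{equation}\label{E:OT}
\int_{|\zeta|<M}|f|^2e^{-\varphi}\le C_M\int_{V_M}|p|^2|dq|^{-2}e^{-\varphi}d\sigma ,
\end{equation}
where $C_M$ does not depend on $p$ or $\varphi$. Here $|dq|^{-2}$ is a multiple of $|\zeta|^{-2}$, which is integrable on $V_M$.

\section{Proofs}

\subsection{The counting function}

Let $n_\lambda(\gamma)$ be the largest dimension of a subspace of $\mathcal P_\lambda$ whose nonzero elements satisfy $\|p\|_S>e^{-\gamma\lambda}\|p\|_M$.

\begin{lemma}[Polynomial count]\label{L:poly}
For $\gamma>0$, the limit $\Phi^{M,Q}(\gamma)=\lim\lambda^{-3}n_\lambda(\gamma)$ exists. Both $\Phi^{M,Q}$ and $\Phi$ are continuous on $(0,\infty)$, and
$\lim_{M\to\infty}\lim_{Q\to\infty}\Phi^{M,Q}(\gamma)=\Phi(\gamma)$.
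\end{lemma}

\begin{pf}{Lemma~\ref{L:poly}}
Let $U_\gamma$ be the largest $v\in\mathcal L_Q$ with $v\le H$ on $V_M$ and $v\le-\gamma$ on $\Sigma$. It exists by Lemma~\ref{L:norm}(i) and obeys \eqref{E:lip}. Moreover
\[
Q\log^+(|\zeta|/M)\le U_\gamma+\gamma\le QG .
\]
The measure $\mu_{U_\gamma}$ is carried by $\Sigma\cup\{\zeta\in V_M:U_\gamma=H\}$. Indeed, on a small ball about any other point, solving the homogeneous Monge--Amp\`ere Dirichlet problem raises the function without violating a constraint, and so cannot change it. The same argument applies to $u_\gamma$. We show that $\Phi^{M,Q}(\gamma)=\mu_{U_\gamma}(\Sigma)$ has the stated properties.

\emph{Stability.} Fix $\gamma_0>0$ and $M_0$. For $\gamma\ge\gamma_0$ and $M\ge M_0$, both $u_\gamma$ and $U_\gamma$ lie below the largest psh function on $\{|\zeta|<M_0\}$ that is at most $H$ there and at most $-\gamma_0$ on $\Sigma$. That function is upper semicontinuous, hence negative on a neighbourhood of $\Sigma$. In this fixed neighbourhood all our measures are carried by $\Sigma$. Weak convergence therefore implies convergence of the masses on $\Sigma$. With \eqref{E:lip}, this proves both continuity claims.

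As $Q\to\infty$, $U_\gamma$ increases almost everywhere on $\{|\zeta|<M\}$ to a psh function. These functions decrease, as $M\to\infty$, to a competitor. This competitor is $u_\gamma$. To see this, put $\ell=Q\log(|\zeta|/M)-\gamma$ and glue $\max(u_\gamma,\ell)$ on $V_{2M}$ to $\ell$ outside. For large $Q$ the result is psh and equals $u_\gamma$ on $V_M$, so $U_\gamma\ge u_\gamma$ there. The double limit follows.

\emph{Counting.} Let $\mathcal B^\gamma$ consist of those $p$ with $|p|\le e^{\lambda H}$ on $V_M$ and $|p|\le e^{-\gamma\lambda}$ on $\Sigma$. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $\Sigma$ and supported in $\{QG<\delta\}$. Put $\varphi=H-\gamma\chi$. Since $U_\gamma\le QG-\gamma$,
\[
\tilde\varphi\le U_\gamma\le\tilde\varphi+\delta,\qquad
\mathcal B_\lambda(\varphi)\subset\mathcal B^\gamma\subset e^{\delta\lambda}\mathcal B_\lambda(\varphi).
\]
Letting $\delta\to0$ extends \eqref{E:BB} to the balls $\mathcal B^\gamma$ and the envelopes $U_\gamma$.

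By Lemma~\ref{L:norm}(ii), we may replace $\mathcal B^\gamma$ by the ellipsoid $\|p\|_M^2+e^{2\gamma\lambda}\|p\|_S^2\le1$. Its volume is proportional to $\prod_j(1+e^{2\gamma\lambda}\sigma_j^2)^{-1}$, where $\sigma_j^2$ are the eigenvalues of $\|\cdot\|_S^2$ relative to $\|\cdot\|_M^2$. As $\log(1+x)=\log^+x+O(1)$, we obtain, for $\gamma<\gamma'$,
\[
\lambda^{-3}\int_\gamma^{\gamma'}n_\lambda(t)\,dt\to\mathcal E(U_\gamma,U_{\gamma'}).
\]
The nonnegative difference $U_\gamma-U_{\gamma'}$ equals $\gamma'-\gamma$ on $\Sigma$ and vanishes on $V_M\cap\{U_{\gamma'}=H\}$. So \eqref{E:conc} gives
\[
\mu_{U_\gamma}(\Sigma)\le\frac{\mathcal E(U_\gamma,U_{\gamma'})}{\gamma'-\gamma}\le\mu_{U_{\gamma'}}(\Sigma).
\]
Monotonicity of $n_\lambda$ and continuity of the masses finish the proof.
\end{pf}

\begin{lemma}[Truncation]\label{L:trunc}
Let $\gamma,\delta>0$. For scalar waves the following hold for all large $\lambda$.

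(i) For any $M$ and sufficiently large $Q$, $\num_\lambda(e^{-\gamma\lambda})\le n_\lambda(\gamma+\delta)$.

(ii) For sufficiently large $M$ and any $Q$, $n_\lambda(\gamma)\le\num'_\lambda(e^{-(\gamma+\delta)\lambda})$, where $\num'$ refers to the region $(1+\delta)K$.
\end{lemma}

\begin{pf}{Lemma~\ref{L:trunc}}
Up to the factor $(\lambda/2\pi)^{3/2}$, the transpose of $A_\lambda$ sends $g$ to the restriction to $\Sigma$ of
\[
\hat g(\zeta)=\int g(\zz)e^{-i\lambda\zz\cdot\zeta}d\zz .
\]
It has the same singular values as $A_\lambda$, and we apply the max-min principle to it.

(i) For $g\in L^2(K)$ we have $|\hat g|\le Ce^{\lambda H}\|g\|_2$. If $Q\ge e^2M\max_K|\zz|$, the Taylor polynomial $p_g\in\mathcal P_\lambda$ of $\hat g$ satisfies $|\hat g-p_g|\le Ce^{-Q\lambda}\|g\|_2$ on $V_M$. Thus $\|p_g\|_M\le C\|g\|_2$. Take also $Q>\gamma$. On the span of the singular vectors with singular values above $e^{-\gamma\lambda}$, we have $\|p_g\|_S\ge e^{-\gamma\lambda-o(\lambda)}\|g\|_2$. This proves (i). The same approximation with $Q=C(1+t)$ shows that
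\begin{equation}\label{E:crude}
\num_\lambda(e^{-t\lambda})\le C(1+t)^3\lambda^3\qquad(t\ge0,\ \lambda\ge1),
\end{equation}
for scalar and for vector fields.

(ii) Let $f$ be the extension of $p$ of least norm in \eqref{E:OT}, with $\varphi=2\lambda H$. It depends linearly on $p$. Normalize $\|p\|_M=1$. Lemma~\ref{L:norm}(ii) and the mean value inequality on balls of radius $1/\lambda$ give $|f|\le e^{\lambda H+o(\lambda)}$ for $|\zeta|\le M-1$.

There is $\delta_1>0$ such that each $\zz\notin(1+\delta)K$ has a unit vector $n$ with $\zz\cdot n\ge h_K(n)+\delta_1$. Choose $\rho>\max_\Sigma|\zeta|$ so large that $\delta_1\rho/4>\gamma+\delta$ and $\beta\max_\Sigma|\zeta|^2<\delta/2$, where $\beta=\delta_1/(2\rho)$. Let $M\ge3\rho+2$. Take a smooth cutoff $\chi$ on $\R^4$, equal to $1$ for $|\xi|\le2\rho$ and to $0$ for $|\xi|\ge3\rho$. Define
\[
g(\zz)=\Big(\frac\lambda{2\pi}\Big)^4\int_{\R^4}\chi(\xi)f(\xi)e^{-\lambda\beta\xi\cdot\xi+i\lambda\zz\cdot\xi}d\xi .
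\]
Cauchy's estimates and integration by parts give $|g(\zz)|\le e^{o(\lambda)}(1+|\zz|)^{-10}$.

For $\zz\notin(1+\delta)K$, move the contour to $\xi+i\rho\vartheta(\xi)n$. Here $\vartheta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ for $|\xi|\le\rho$ and supported in $|\xi|<2\rho$. On the new contour the exponent, divided by $\lambda$, is at most
\[
-\delta_1\rho\vartheta+\beta\rho^2\vartheta^2-\beta|\xi|^2+o(1)\le-\delta_1\rho/2+o(1).
\]
The geometric mean of our two bounds on $g$ shows that its $L^1$ norm outside $(1+\delta)K$ is at most $e^{-\lambda\delta_1\rho/4+o(\lambda)}$.

By Fourier inversion, $\hat g=pe^{-\lambda\beta|\zeta|^2}$ on $\Sigma$. Let $g_0$ be the restriction of $g$ to $(1+\delta)K$. If $\|p\|_S>e^{-\gamma\lambda}$, then $\|\hat g_0\|_S\ge\frac12e^{-(\gamma+\delta/2)\lambda}$, while $\|g_0\|_2\le e^{o(\lambda)}$. Since $p\mapsto g_0$ is linear, (ii) follows.
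\end{pf}

\begin{pf}{Theorem~\ref{T:count}}
\emph{Scalar waves, $\gamma>0$.} A change of variables gives $\num'_\lambda(\epsilon)=\num_{(1+\delta)\lambda}(\epsilon/\sqrt{1+\delta})$. Now \eqref{E:count} follows from Lemmas~\ref{L:poly} and~\ref{L:trunc}, the monotonicity of $\num_\lambda$ and the continuity of $\Phi$.

\emph{Electromagnetic waves, $\gamma>0$.} Apply the proof of Lemma~\ref{L:trunc} to each component. It replaces $n_\lambda$ by the count $n^\perp_\lambda$ on $\mathcal P_\lambda^3$ for the seminorm $\|p\|_\perp=\|\kk\times p/|\kk|\|_S$.

If $p_3=0$, then $|\kk\times p|\ge|k_3||p|$ on $\Sigma$. Lemma~\ref{L:norm}(ii) therefore gives $n^\perp_\lambda(\gamma)\ge2n_\lambda(\gamma-\delta)$ for large $\lambda$.

Conversely, on a subspace of codimension $O(\lambda^2)$ we can write $p_3=k_3p_0$ with $\deg p_0\le Q\lambda-1$. Then $p'=p-\kk p_0$ has third component zero and $\|p'\|_S\ge\|p\|_\perp$. Lemma~\ref{L:norm}(ii) gives $\|p'\|_M\le e^{o(\lambda)}\|p\|_M$. Hence $n_\lambda^\perp(\gamma)\le2n_\lambda(\gamma+\delta)+O(\lambda^2)$, and \eqref{E:count} follows.

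\emph{The endpoint $\gamma=0$.} Near a real $\kk_0\neq0$,
\[
\im\tau=\kk_0\cdot\im\kk/|\kk_0|+o(|\im\kk|),
\]
so $H=h_{P_{\kk_0}}(\im\kk)+o(|\im\kk|)$. Lemma~\ref{L:comp}(iii) gives \eqref{E:zero}. Lemma~\ref{L:comp}(i) and \eqref{E:lip} show that $\Phi$ is nondecreasing. Since $u_\gamma\to H$ uniformly and $\Sigma$ is compact, $\Phi$ is continuous at $0$. The upper bound in \eqref{E:count} now follows from the case $\gamma>0$.

For the lower bound, let $\ell(\kk,y)$ be the length of $\{t:(y-t\kk/|\kk|,t)\in K\}$. Take a compact finite union $Z$ of boxes in the open set
\[
\{(\kk,y):\kk\in\operatorname{int}S\setminus\{0\},\ y\in\operatorname{int}P_\kk\}.
\]
On $Z$ we have $\ell\ge\ell_0>0$. By convexity, each corresponding ray spends a time $O(\delta)$ within distance $\delta$ of $\partial K$.

Tile $\R^3$ by cubes $I$ of side $L/\lambda$ and centre $\kk_I$. The functions
\[
a_{I,y}=|I|^{-1/2}1_I(\kk)e^{i\lambda y\cdot\kk},\quad y\in\tfrac{2\pi}L\mathbb Z^3,\ (\kk_I,y)\in Z,
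\]
are orthonormal. As $\lambda\to\infty$ and then $L\to\infty$, their number is $(\lambda/2\pi)^3(|Z|+o(1))$. Linearize $|\kk|$ on $I$. Up to an $L^2$ error $O(L^2/\lambda)$, the field of $a_{I,y}$ at time $t$ is a modulated product of sinc functions centred at $y-t\kk_I/|\kk_I|$. That product has energy $O(1/(L\delta))$ at distances beyond $\delta$.

For fixed $t$, \eqref{E:field} is an isometry into $L^2(\R^3)$. Integrating over $t$ gives
\[
\|(A_\lambda^*A_\lambda-\ell(\kk_I,y))a_{I,y}\|\le C\big(\delta+(L\delta)^{-1/2}+L^2/\lambda\big).
\]
So the projection of $a_{I,y}$ on the spectrum of $A_\lambda^*A_\lambda$ in $[0,\ell_0/2]$ has norm at most $2/\ell_0$ times this bound. Take the trace of the complementary projection, and let $\lambda\to\infty$, $L\to\infty$ and $\delta\to0$ in turn. This gives $\liminf\lambda^{-3}\num_\lambda(\epsilon_\lambda)\ge(2\pi)^{-3}|Z|$, and we let $Z$ exhaust the open set. For electromagnetic waves, multiply each $a_{I,y}$ by two orthonormal transverse vector fields that vary by $O(L/\lambda)$ on $I$.

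\emph{Large $\gamma$.} Let $\rho_0=\max_\Sigma|\zeta|$ and let $m$ be large. If $\gamma\le m\log m-Cm$, then $w=m\log^+(|\zeta|/\rho_0)-\gamma$ exceeds $H$ for $m\le|\zeta|\le2m$. Lemma~\ref{L:comp}(ii) gives $\Phi(\gamma)\le\mu_w(X)=m^3/3$.

For the reverse bound take $[-b,b]^4\subset K$ and put
\[
v=mG+m\sum_{j=1}^4\log\Big|\frac{\sin(b\zeta_j/m)}{b\zeta_j/m}\Big| .
\]
Since $|\sin z/z|\le e^{|\im z|}\min(1,1/|z|)$, we have $v\le H+m\log m+Cm$. The difference $v-mG$ is nonpositive on $\Sigma$ and tends locally uniformly to $0$. Inside a fixed ball with $G\ge1$ near its boundary, we may therefore replace $v$ by $\max(v,(m-1)G)$ and keep a psh function. It vanishes on $\Sigma$. If $\gamma\ge m\log m+Cm$, subtracting $\gamma$ makes it a competitor. Lemma~\ref{L:comp}(i) gives $\Phi(\gamma)\ge(m-1)^3/3$, and \eqref{E:large} follows.

\emph{Strict increase.} Given $\gamma<\gamma'$, choose $\gamma''>\gamma'$ with $\Phi(\gamma'')>\Phi(\gamma)$, and write $\gamma'=(1-s)\gamma+s\gamma''$. Then $(1-s)u_\gamma+su_{\gamma''}\le u_{\gamma'}$, with equality on $\Sigma$. Expand the product and apply Lemma~\ref{L:comp}(i) to each term, using $u_\gamma+\gamma\le u_{\gamma''}+\gamma''$. We get $\Phi(\gamma')\ge(1-s^3)\Phi(\gamma)+s^3\Phi(\gamma'')>\Phi(\gamma)$.
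\end{pf}

\subsection{The two-thirds law}

Centre the time interval, so that $H=h_\Omega(\im\kk)+\frac T2|\im\tau|$. With $\theta=\kk/|\kk|$ we have $P_\kk=\Omega+[-\frac T2,\frac T2]\theta$. Its volume is $|\Omega|+T|\Omega_\theta|$, where $\Omega_\theta$ is the shadow of $\Omega$ on $\theta^\perp$. By Cauchy's formula the mean shadow area is $|\partial\Omega|/4$. Thus \eqref{E:zero} gives \eqref{E:lead}. We prove (c) next, because it also controls the band edges.

\begin{pf}{Theorem~\ref{T:main}(c)}
Let $g$ be the Green function of the complement of $2\pi[F-W,F+W]$, with pole at infinity. Put $h=h_{\Omega_a}(\im\kk)$, $\varphi=\frac T2|\im\tau|+mg(\tau)$ and
\[
w=h+\varphi-\gamma=H+a|\im\kk|+mg(\tau)-\gamma .
\]
Then $w=u_\gamma$ on $\Sigma$. Outside the compact set $Z=\{|\im\kk|\le\gamma/a,\ g\le\gamma/m\}$ we have $w\ge H$. Lemma~\ref{L:comp}(ii) gives $\Phi(\gamma)\le\mu_w(Z)$. Since $\varphi$ depends on one variable,
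\[
\mu_w=\tfrac16(dd^ch)^3+\tfrac12(dd^ch)^2\wedge dd^c\varphi .
\]
We may ignore the pluripolar set $\tau=0$. The real values of $f=\tau/2\pi$ in $Z$ form the interval $[F-W_1,F+W_1]$. By \eqref{E:flat}, the first term contributes $|\Omega_a|\int4\pi f^2df$ over this interval.

The measure $dd^c\varphi$ lies on the real axis. It is $T\,df$ plus $m$ times the arcsine law of $[F-W,F+W]$, whose second moment is $F^2+W^2/2$. The second term is the integral, against this measure, of $\frac12(dd^ch)^2$ on the slices $\kk\cdot\kk=\tau^2$. This is Fubini's theorem for smooth functions, and follows in general by locally uniform approximation.

To compute a slice, first suppose that $\partial\Omega_a$ is smooth and positively curved. Write $\kk=\xi+i\eta$. Then $dd^ch=d\alpha$, where $2\pi\alpha=\xi\cdot d(\nabla h_{\Omega_a}(\eta))$. On the boundary $|\eta|=2\pi b$ of the slice, $\xi\perp\eta$ and $|\xi|^2=4\pi^2(f^2+b^2)$. The map $\kk\mapsto(\nabla h_{\Omega_a}(\eta),\xi)$ identifies this boundary with a circle bundle in $T^*\partial\Omega_a$, and $2\pi\alpha$ with the canonical one-form. By Stokes' theorem, the slice has mass $(2\pi)^{-2}$ times the Liouville volume of the disc bundle, namely
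\[
\pi|\partial\Omega_a|(f^2+b^2).
\]
This is continuous in $b$ and in the body, so it holds for every $\Omega_a$ by approximation. Adding the contributions gives \eqref{E:upper}.
\end{pf}

This proof used only that $u_\gamma\le H$ and that $u_\gamma=-\gamma$ on the band. It therefore bounds the mass of $\mu_{u_\gamma}$ on any sub-band. Let $\Delta(\kk)$ be the distance from $|\kk|$ to the nearer of $2\pi(F\pm W)$. Taking $a=1$ and $m=\gamma$ for the two edge sub-bands gives
\begin{equation}\label{E:edge}
\mu_{u_\gamma}(\Sigma\cap\{\Delta\le\gamma\})=O(\gamma).
\end{equation}

\begin{pf}{Theorem~\ref{T:main}(a),(b)}
Put $v=u_\gamma+\gamma$, so that $H\le v\le H+\gamma$ and $v=0$ on $\Sigma$. Fix $\kk_0\in S$ with $\Delta=\Delta(\kk_0)>\gamma$, and note that $\Delta\le|\kk_0|$. Write $\theta=\kk_0/|\kk_0|$ and $P=P_{\kk_0}$. We estimate the slope
\[
\psi(n)=\limsup_{\xi\to\kk_0,\ n'\to n,\ \varepsilon\downarrow0}\frac{v(\xi+i\varepsilon n')}{\varepsilon},\qquad \xi,n',n\in\R^3 .
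\]
Constants below do not depend on $\kk_0$ or on small $\gamma$.

\emph{Step 1: a bound from analytic discs.} Let $D$ be a half-disc or rectangle in the upper half-plane of $z=x+iy$, with a real base centred at $0$. Let $f$ be holomorphic near $\overline D$, with values in the $\kk$-chart. Suppose that $f(0)=\kk_0$ and that $f$ maps the closed base into $\operatorname{int}S$. Let $q$ be bounded and harmonic on $D$, zero on the base, and at least $H\circ f+\gamma$ on the rest of the boundary. Then
\begin{equation}\label{E:disc}
\psi(f'(0))\le\partial_yq(0).
\end{equation}
Indeed, add to $f$ a real affine function of size $o(1)$ so that $i\varepsilon$ maps to $\xi+i\varepsilon n'$. The base still maps into $S$, and $H\circ f$ changes by $o(1)$. The rest of the boundary has harmonic measure $O(\varepsilon)$ at $i\varepsilon$. The maximum principle gives $v(\xi+i\varepsilon n')\le q(i\varepsilon)+o(\varepsilon)$.

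Take $f=\kk_0+zn$ with $|n|=1$. In a half-disc of radius $r$, the harmonic measure of the arc has $y$-derivative $4/(\pi r)$ at $0$. For $r=\Delta/4$ we have $H\circ f\le Cy$, and so $\psi(n)\le C$. For $r=\Delta|\theta\cdot n|/4$, the sign of $\im\tau^2=2y(\kk_0\cdot n+x)$ is constant. Then $H\circ f$ is itself harmonic, with $y$-derivative $h_P(n)$ at $0$. Therefore
\begin{equation}\label{E:line}
0\le\psi(n)-h_P(n)\le C\min\Big(1,\frac{\gamma}{\Delta|\theta\cdot n|}\Big).
\end{equation}

\emph{Step 2: reduction to the shadow boundary.} For $\mathbf w\in\C^3$, consider the regularized supremum of $v(\xi+\varepsilon\mathbf w)/\varepsilon$ over $|\xi-\kk_0|<\delta$ and $0<\varepsilon<\delta$. As $\delta\to0$, it decreases to $\psi(\im\mathbf w)$, which is therefore psh. So $\psi$ is convex. Being homogeneous, it equals $h_B$ for a convex body $B\supset P$. Compactness of the unit sphere gives $v\le h_B(\im\kk)+o(|\im\kk|)$. By Lemma~\ref{L:comp}(iii), the density of $\mu_v$ at $\kk_0$ is at most $(2\pi)^{-3}|B|$.

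Let $J$ be the integral of $\psi-h_P$ against the surface area measure of $P$. It is bounded, by \eqref{E:line}. Minkowski's first inequality~\cite{Sch} states that $|P|+J/3\ge|P|^{2/3}|B|^{1/3}$, so $|B|\le|P|+J+CJ^2$. Splitting the surface area measure of $P$, we have $J=J_1+J_2$, where
\begin{align*}
J_1&=\int_{\partial\Omega}(\psi-h_P)(n)\,dA,\\
J_2&=T\oint_{\partial\Omega_\theta}(\psi-h_P)(n)\,ds ,
\end{align*}
and $n$ is the outer normal. Integrate \eqref{E:line} first over $\theta$ and then over $|\kk_0|$. This gives $\int_{\Delta>\gamma}J_1\,d\kk_0=O(\gamma\log^2(1/\gamma))$. With \eqref{E:edge},
\begin{multline}\label{E:reduce}
\Phi(\gamma)-\Phi(0)\le(2\pi)^{-3}\int_{\Delta>\gamma}(J_2+CJ_2^2)\,d\kk_0\\
+O(\gamma\log^2(1/\gamma)).
\end{multline}

\emph{Step 3: polyhedra.} For almost every $\theta$, each side of $\Omega_\theta$ is the projection of an edge of $\Omega$. If the edge has unit direction $e$, the side has length $O(|\theta\times e|)$. Its normal $n$ lies in the arc of normals of that edge, at some angular distance $\alpha>0$ from the ends.

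Let $f(z)$ be $\kk_0$ rotated about $e$ through the complex angle $\pm z$, with the sign chosen so that $f'(0)=|\kk_0||\theta\times e|n$. Along $f$ the frequency $\tau$ is constant. On the half-disc of radius $\alpha/4$, the direction of $\im f$ stays in the arc of normals. Hence $H\circ f=\rr_0\cdot\im f$ for a point $\rr_0$ of the edge, and this is harmonic. By \eqref{E:disc} and \eqref{E:line}, the side contributes at most $C\min(1,\gamma/(|\kk_0|\alpha))$ to $J_2$.

The angle $\alpha$ is at least the distance of the azimuth of $\theta$ about $e$ from a fixed finite set. So $\int J_2\,d\kk_0=O(\gamma\log(1/\gamma))$. As $J_2$ is bounded, \eqref{E:reduce} proves (b).

\emph{Step 4: upper bound in (a).} Let $n\perp\theta$ be a unit vector, and let $\rr(n)\in\partial\Omega$ be the point with normal $n$. Let $\mathrm{II}$ be the second fundamental form there. Put
\[
\kappa=\mathrm{II}(\theta,\theta),\quad\gamma_1=\gamma/|\kk_0|,\quad d=\tfrac12(3\gamma_1)^{2/3}\kappa^{-1/3}.
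\]
We claim that
\begin{equation}\label{E:trans}
\psi(n)-h_P(n)\le d+C\gamma_1^{3/4}.
\end{equation}
By \eqref{E:line}, we may assume that $\gamma_1$ is small. Dividing $\zeta$ and all functions by $|\kk_0|$ preserves slopes, and reduces to $|\kk_0|=1$ with $\gamma_1$ in place of $\gamma$. Move the origin to $\rr(n)$. Take the first axis along $n$ and the third along $\theta$. For small $\omega\in\R^2$,
\[
h_\Omega(1,\omega)=\tfrac12\mathrm{II}^{-1}(\omega,\omega)+O(|\omega|^3).
\]
Choose $\beta\in\R$ to minimize the form $\mathrm{II}^{-1}$ at $(\beta,-1)$. By Cauchy--Schwarz the minimum is $1/\kappa$. Let
\[
f(z)=\big(z,\ \beta z^2/2,\ (1-z^2-\beta^2z^4/4)^{1/2}\big).
\]
Then $\tau=1$ and $\im f=y\,(1,\beta x,-x+O(|z|^3))$. For $y>0$,
\[
H\circ f=\frac{x^2y}{2\kappa}+O(y|z|^3)=\frac{\im z^3+y^3}{6\kappa}+O(y|z|^3).
\]
Use the rectangle $|x|<\gamma_1^{1/4}$, $0<y<Y=(3\kappa\gamma_1)^{1/3}$. Let $\varpi$ be the harmonic measure of its vertical sides. Since $dY=Y^3/(6\kappa)+\gamma_1$, the function
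\[
q=\frac{\im z^3}{6\kappa}+(d+C\gamma_1^{3/4})y+\gamma_1\varpi
\]
meets the conditions of Step 1. Separation of variables gives $\partial_y\varpi(0)=O(Y^{-1}\exp(-\pi\gamma_1^{1/4}/Y))$, which is negligible. This proves \eqref{E:trans}.

Now put
\[
\Lambda=\frac{T}{(2\pi)^3}\int_S\oint_{\partial\Omega_\theta}d\;ds\,d\kk_0 .
\]
Since $J_2^2\le C\gamma_1^{4/3}$, \eqref{E:reduce} and \eqref{E:trans} give $\Phi(\gamma)-\Phi(0)\le\Lambda+O(\gamma^{3/4})$.

\emph{Step 5: lower bound in (a).} We build competitors with almost the slope allowed by \eqref{E:trans}. Fix a small $\delta>0$ and put $\kappa_j=(1+j\delta)\kappa$. Keep the normalization of Step 4, and also move the time origin to any $t_0$ with $|t_0|\le T/2-\delta$. Use the local coordinates $z=x+iy=(k_1,k_2,\tau-1)\in\C^3$ on
\[
N=\{|x|<2\rho,\ |y|<2\rho\}.
\]
Here $\rho$ is small, depending only on $\Omega$ and $\delta$.

With $s=-x_1/\kappa_1$, the point
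\[
\big(-\kappa_1s^2/2,\ s\re k_2,\ s\re k_3,\ -s\re\tau\big)
\]
lies in $K$, because $\kappa_1>\kappa$ and $(\re k_2,\re k_3)$ is close to $(0,1)$. Pair this point with $\im\zeta$ and use $\im(\kk\cdot\kk-\tau^2)=0$. The result is
\begin{equation}\label{E:Hlow}
H\ge-\kappa_1s^2y_1/2-sx_1y_1=\frac{x_1^2y_1}{2\kappa_1}\quad\text{on }N.
\end{equation}
Also, $\im\kk=y+O(\rho|y|)$, and $h_\Omega$ is positive off the ray through $n$. Hence $H\ge c_0|y|$ where $|y|\ge2y_1$, with $c_0>0$ independent of small $\rho$.

Let $d_1=\frac12(3\gamma_1)^{2/3}\kappa_3^{-1/3}=(1+3\delta)^{-1/3}d$, and define
\[
\Gamma(z)=d_1z_1\Big(1-\frac{2\,z\cdot z}{\rho^2}\Big)+\frac{z_1^3}{6\kappa_2}.
\]
Where $|y|\ge2y_1$, we have $|\im\Gamma|\le C(d_1+\rho^2)|y|\le H$, once $\rho$ and $\gamma_1$ are small. Where $|y|<2y_1$,
\begin{align*}
\im(z_1\,z\cdot z)&=y_1(|x|^2-|y|^2)+2x_1\,x\cdot y\\
&\ge y_1\big(|x|^2/2-4y_1^2-8x_1^2\big).
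\end{align*}
For small $\gamma_1$, the resulting error $d_1y_1(8y_1^2+16x_1^2)/\rho^2$ in $\im\Gamma$ is absorbed by the gaps $\kappa_1<\kappa_2<\kappa_3$. With \eqref{E:Hlow} we obtain
\[
\im\Gamma-H\le d_1y_1\Big(1-\frac{|x|^2}{\rho^2}\Big)-\frac{y_1^3}{6\kappa_3}.
\]
The maximum of $d_1y_1-y_1^3/(6\kappa_3)$ over $y_1>0$ is exactly $\gamma_1$. For small $\gamma_1$, the right side is nonpositive when $|x|\ge\rho$ or $|y|\ge\rho$.

Thus $\im\Gamma\le H+\gamma_1$ on $N$ and $\im\Gamma\le H$ near $\partial N$. Moreover $\im\Gamma=0$ at real points. So $\max(H,\im\Gamma)-\gamma_1$, extended by $H-\gamma_1$ outside $N$, is a competitor. Hence $v\ge\im\Gamma$ on $N$. In the original coordinates, as $\kk\to\kk_0$,
\[
v\ge\big(\rr(n)+t_0\theta+d_1n\big)\cdot\im\kk-o(|\im\kk|).
\]
For small $\gamma$ this holds for all such $n$ and $t_0$, and all our $\kk_0$ with $|\kk_0|\ge\delta$.

Apply Lemma~\ref{L:comp}(iii) to the convex hull of $P$ and finitely many of these points, and then exhaust the family. The full hull contains $\rr(n)+t\theta+sn$ for $0<s\le d_1$ and $|t|\le T/2-\delta$. These points project onto a rim outside $\Omega_\theta$ of area at least $\oint d_1\,ds$, with fibres of length $T-2\delta$. So the density of $\mu_v$ at $\kk_0$ is at least
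\[
(2\pi)^{-3}\Big(|P|+(T-2\delta)\oint_{\partial\Omega_\theta}d_1\,ds\Big).
\]
On the rest of $\Sigma$ we have $\mu_v\ge\mu_H$, by Lemma~\ref{L:comp}(i). Integrate, let $\gamma\to0$, and then let $\delta\to0$. This gives $\Phi(\gamma)-\Phi(0)\ge(1-o(1))\Lambda$.

\emph{Step 6: the constant.} On the set of orthonormal pairs $(\theta,n)$, the invariant measure is $d\theta\,d\alpha=dn\,d\phi$. Here $\alpha$ is the angle of $n$ in $\theta^\perp$, and $\phi$ is the angle of $\theta$ in $n^\perp$. The radius of curvature of the shadow is the value of $\mathrm{II}^{-1}$ on $\theta\times n$, which is $\kappa/\det\mathrm{II}$. Thus $ds=(\kappa/\det\mathrm{II})\,d\alpha$. Since $dn=\det\mathrm{II}\,dA$, we get $ds\,d\theta=\kappa\,d\phi\,dA$. Therefore
\[
\Lambda=\frac{T(3\gamma)^{2/3}}{2(2\pi)^3}\int_{2\pi(F-W)}^{2\pi(F+W)}\!\!k^{4/3}dk\int_{\partial\Omega}\!\int_0^{2\pi}\!\kappa^{2/3}d\phi\,dA ,
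\]
which equals $C_\Omega\gamma^{2/3}$.
\end{pf}

\begin{thebibliography}{99}
\bibitem{HA} L.~W. Hanlen and T.~D. Abhayapala, ``Space-time-frequency degrees of freedom: Fundamental limits for spatial information,'' arXiv:cs/0701056, 2007.
\bibitem{BSA} F.~Bashar, S.~M.~A. Salehin and T.~D. Abhayapala, ``Band limited signals observed over finite spatial and temporal windows: An upper bound to signal degrees of freedom,'' arXiv:1405.2163, 2014.
\bibitem{Fr} M.~Franceschetti, ``On Landau's eigenvalue theorem and information cut-sets,'' arXiv:1405.1761, 2014.
\bibitem{Gu} M.~Gustafsson, ``Shadow area and degrees of freedom for free-space communication,'' arXiv preprint, 2024.
\bibitem{BF} O.~M. Bucci and G.~Franceschetti, ``On the spatial bandwidth of scattered fields,'' \emph{IEEE Trans. Antennas Propag.}, vol.~35, 1987.
\bibitem{Chew} W.~C. Chew, J.-M. Jin, E.~Michielssen and J.~Song, Eds., \emph{Fast and Efficient Algorithms in Computational Electromagnetics}. Artech House, 2001.
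\bibitem{LW} H.~J. Landau and H.~Widom, ``Eigenvalue distribution of time and frequency limiting,'' \emph{J. Math. Anal. Appl.}, vol.~77, 1980.
\bibitem{KRD} S.~Karnik, J.~Romberg and M.~A. Davenport, ``Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences,'' arXiv:2006.00427, 2020.
\bibitem{KL} A.~Kulikov and M.~Dam Larsen, ``Sharp estimates for eigenvalues of localization operators with applications to area laws,'' arXiv:2603.23832, 2026.
\bibitem{BB} R.~Berman and S.~Boucksom, ``Growth of balls of holomorphic sections and energy at equilibrium,'' \emph{Invent. Math.}, vol.~181, 2010; arXiv:0803.1950.
\bibitem{CM} H.~Chen and C.~Maclean, ``Distribution of logarithmic spectra of the equilibrium energy,'' \emph{Manuscripta Math.}, vol.~146, 2015.
\bibitem{BN} O.~F. Bandtlow and S.~Nivoche, ``New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces,'' arXiv:1906.00918, 2019.
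\bibitem{Fi} S.~Finski, ``Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry,'' arXiv:2502.01554, 2025.
\bibitem{Eh} L.~Ehrenpreis, \emph{Fourier Analysis in Several Complex Variables}. Wiley, 1970.
\bibitem{BT82} E.~Bedford and B.~A. Taylor, ``A new capacity for plurisubharmonic functions,'' \emph{Acta Math.}, vol.~149, 1982.
\bibitem{BT87} E.~Bedford and B.~A. Taylor, ``Fine topology, \v{S}ilov boundary, and $(dd^c)^n$,'' \emph{J. Funct. Anal.}, vol.~72, 1987.
\bibitem{BT86} E.~Bedford and B.~A. Taylor, ``The complex equilibrium measure of a symmetric convex set in $\R^n$,'' \emph{Trans. Amer. Math. Soc.}, vol.~294, 1986.
\bibitem{BBW} R.~Berman, S.~Boucksom and D.~Witt Nystr\"om, ``Fekete points and convergence towards equilibrium measures on complex manifolds,'' \emph{Acta Math.}, vol.~207, 2011.
\bibitem{OT} T.~Ohsawa and K.~Takegoshi, ``On the extension of $L^2$ holomorphic functions,'' \emph{Math. Z.}, vol.~195, 1987.
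\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge Univ. Press, 2014.
\end{thebibliography}

\end{document}
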